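\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Aff}{\operatorname{Aff}}

\begin{document}

\title[Predictive distributions driven by sample moments]{A sharp threshold for predictive distributions driven by a growing number of sample moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose the predictive distributions $\alpha_n$ of a sequence $(X_n)$ in $[-1,1]^p$ update their moments as running means,
$$\alpha_{n+1}(q)=(1-r_n)\,\alpha_n(q)+r_n\,q(X_{n+1}),$$
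for all polynomials $q$ of degree at most $d_n$, where $d_n\uparrow\infty$. Let $k_n$ be the number of moments involved. We prove that such predictives can have densities and converge in total variation if and only if
$$\sum_n\min(r_n,\,k_nr_n^2)<\infty.$$
For the weights of the sample mean, the condition is $\sum_nk_n/n^2<\infty$. If the series diverges, the weak limit of $\alpha_n$ is a.s. singular, however the $\alpha_n$ are chosen. If it converges, an explicit martingale rule converges at the optimal Hellinger rate. This rule works for arbitrary integrable statistics on any standard Borel space. The maximum entropy rule is shown to converge up to a logarithmic factor from the threshold. Finally, for $p=1$ and the weights of the sample mean, all rules of the above type satisfy a nonparametric Bernstein--von Mises theorem if and only if $d_n/\sqrt n\to\infty$. Between the two thresholds, predictive resampling can therefore deliver random densities together with asymptotically exact credible intervals for moments and quantiles.
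\end{abstract}

\maketitle

\section{Introduction}

\noindent Consider random variables $X_1,X_2,\ldots$ in a standard Borel space $(S,\mathcal B)$. Write $X(n)=(X_1,\ldots,X_n)$, $\F_n=\sigma[X(n)]$ and
$$\alpha_n(\cdot)=P(X_{n+1}\in\cdot\mid\F_n),\qquad n\ge0.$$
In the predictive approach to Bayesian inference, the statistician chooses each $\alpha_n$ as a measurable function of $X(n)$. We call such a choice a {\em rule}. It determines $P$ through the Ionescu-Tulcea theorem. If $\alpha_n$ converges to a random probability measure (r.p.m.) $\alpha$, the conditional law of $\alpha$ given the data serves as a posterior distribution, and it can be simulated by running the rule forward \cite{FHW}. When the $\alpha_n$ have densities, convergence in total variation guarantees that $\alpha$ has one too.

\medskip

\noindent Garelli, Leisen, Pratelli and Rigo \cite{GLPR} take $\alpha_n=\mathcal L(M_n,Q_n)$, the member of a location-scale family whose mean and covariance matrix are those of the sample. They prove convergence in total variation, with a rate arbitrarily close to $n^{-1/2}$ in the Gaussian case. Their guiding principle is that a predictive only has to retain the information that the data carry about the parameter of interest. Since their limit stays in the location-scale family, they observe that the rule is probably unsuitable for skewness, kurtosis or quantiles, and they ask for versions which capture the whole distribution.

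\medskip

\noindent The direct way to follow their principle is to retain more moments as the sample grows. This cannot be pushed arbitrarily far, since a rule retaining all of them is a P\'olya urn and has a discrete limit. So two questions arise. How many moments can be retained before the limit loses its density? And how many must be retained for inference on the whole distribution to be correct? This paper answers both.

\subsection{Predictive distributions driven by sample means}

Write $\mu(q)=\int q\,d\mu$. Let $V_0\subset V_1\subset\ldots$ be finite-dimensional linear spaces of measurable functions on $S$, containing the constants, and let $r_n\in(0,1/2]$. We say that a rule is {\em driven by} $(V_n)$ if, for all $n$ and all data,
\begin{equation}\label{driven}
\alpha_{n+1}(q)=(1-r_n)\,\alpha_n(q)+r_n\,q(X_{n+1})\qquad\text{for each }q\in V_n.
\end{equation}
Thus, once a statistic enters $V_n$, its predictive mean evolves as a running mean of the observations. Nothing else is required of $\alpha_n$. We refer to $r_n=1/(n+2)$ as the {\em standard weights}. They give the sample mean, with $\alpha_0$ counted as one observation.

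\begin{example}
From time $2$ on, the rule of \cite{GLPR} satisfies \eqref{driven} with $r_n=1/(n+1)$ and $V_n$ the polynomials of degree at most two. Similarly, the plug-in rule of an exponential family satisfies \eqref{driven}, with $V_n$ spanned by $1$ and the sufficient statistics. In the mean parametrization, this is the rule studied in \cite{FY}.
\end{example}

\begin{example}\label{polya}
The P\'olya urn of \cite{BM}, namely
$$\nu_n=\frac{1}{n+1}\Bigl(\alpha_0+\sum_{i=1}^n\delta_{X_i}\Bigr),$$
satisfies \eqref{driven} with the standard weights for every $q\in L^1(\alpha_0)$.
\end{example}

\begin{example}\label{exact}
Any rule which {\em matches} the sample means, in the sense that $\alpha_n(q)=\nu_n(q)$ for $q\in V_n$, satisfies \eqref{driven} with the standard weights.
\end{example}

\subsection{Our contribution}

Let $k_n=\dim V_n$. The behavior of the rules \eqref{driven} is governed by
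$$a_n=\min(r_n,\,k_nr_n^2)\qquad\text{and}\qquad\bar a_n=\sum_{m\ge n}a_m.$$

\medskip

\noindent If $\sum_na_n<\infty$, we construct a rule satisfying \eqref{driven} which has densities and converges in total variation, at rate $\bar a_n^{1/2}$ with a universal constant (Theorem \ref{upper}). The statistics only have to be integrable. Our main result is the converse for polynomial moments on a cube (Theorem \ref{lower}). If $\sum_na_n=\infty$, then {\em every} rule satisfying \eqref{driven} has a singular limit. If $\sum_na_n<\infty$, no rule with an absolutely continuous limit converges faster in Hellinger distance.

\medskip

\noindent We then consider the most natural extension of the Gaussian rule, the maximum entropy density with the observed moments. It converges in total variation if $\sum_nk_n\log n/n^2<\infty$ (Theorem \ref{maxent}). Finally, on an interval, we show that the posteriors of all rules \eqref{driven} obey a Bernstein--von Mises theorem for the distribution function exactly when $k_n/\sqrt n\to\infty$ (Theorem \ref{bvm}).

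\medskip

\noindent As far as we know, previous work on rules of this type keeps the number of moments fixed. Besides \cite{GLPR} and \cite{FY}, see \cite{YLF}, where the predictive has a discrete component, and \cite{LYF}, which extends the total variation result of \cite{GLPR} to regression. General criteria for the limit to have a density are available when $(\alpha_n)$ is a martingale \cite{BPR13}. The lack of such criteria beyond martingales is pointed out in \cite{BC}; see \cite{CSRS} for the case of kernel density estimates. Theorem \ref{lower} does not require $(\alpha_n)$ to be a martingale, or close to one. The dependence of frequentist calibration on the choice of the rule is studied in \cite{FW}.

\medskip

\noindent The closest classical results concern tail-free priors, for which Kraft \cite{KRAFT} gave a summability condition for absolute continuity, and the Hellinger dichotomies of \cite{KAK} and \cite{KLS}, whose idea we use. Those results describe a given law. Here the law is only subject to \eqref{driven}, and there are no independent factors to work with. The limit in Theorem \ref{bvm} is the one known for the Bayesian bootstrap \cite{LO} and for P\'olya trees \cite{CAS}.

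\section{Results}

\noindent We state here the results on convergence. Inference is treated in Section \ref{inference}, and the proofs are collected in the Appendix.

\subsection{Preliminaries and notation}

For probability measures $\mu$ and $\nu$, let
\begin{gather*}
\norm{\mu-\nu}=\sup_{B\in\mathcal B}\abs{\mu(B)-\nu(B)},\qquad\Aff(\mu,\nu)=\int\sqrt{d\mu\,d\nu},\\
h^2(\mu,\nu)=\int\bigl(\sqrt{d\mu}-\sqrt{d\nu}\bigr)^2=2-2\Aff(\mu,\nu).
\end{gather*}
Then $\norm{\mu-\nu}\le h(\mu,\nu)$, and $\Aff(\mu,\nu)=0$ if and only if $\mu\perp\nu$. The sequence $(X_n)$ is {\em conditionally identically distributed} (c.i.d.) if $\alpha_n(B)$ is a martingale for each $B\in\mathcal B$; see \cite{BPR04}.

\medskip

\noindent By the {\em polynomial case} we mean that $S=[-1,1]^p$ and that $V_n$ consists of the polynomials of degree at most $d_n$ in each coordinate, where $1\le d_n\uparrow\infty$. Then $k_n=(d_n+1)^p$, and $\lambda$ denotes the uniform distribution on $S$.

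\subsection{A new sequence of predictive distributions}\label{newrule}

We first describe a single update. Fix a probability measure $\mu$, a weight $r\in(0,1/2]$, and a $k$-dimensional subspace $V$ of $L^1(\mu)$ containing the constants. Let $T=(T_1,\ldots,T_k)^t$ be a basis of $V$ and $\tau=8r$. Let $A$ be the symmetric positive definite matrix which maximizes
\begin{equation}\label{lewis}
\log\det A-\frac1\tau\int\sqrt{1+\tau\abs{AT}^2}\,d\mu,
\end{equation}
and define
$$U=AT,\qquad w=(1+\tau\abs U^2)^{-1/2},\qquad\bar w=1-w.$$
This is a variant of Lewis' change of density \cite{LEWIS} and of Maronna's robust scatter matrix \cite{MAR}. It makes $U$ an orthonormal basis of $V$ in $L^2(w\,d\mu)$.

\medskip

\noindent Partition $\mathbb R^k$ by a grid of cubes of diameter $\tau^{-1/2}$. Let $\Gamma(y)$ be the set of those $z\in S$ such that $U(z)$ and $U(y)$ lie in the same cube. For $\mu$-almost every $y$ we can define
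\begin{gather*}
J(y,z)=\frac{\bar w(y)\,\bar w(z)\,1_{\Gamma(y)}(z)}{\mu(\bar w\,1_{\Gamma(y)})},\qquad v(y)=U(y)-\int J(y,z)\,U(z)\,\mu(dz),\\
c(y,z)=J(y,z)+w(z)\,U(z)^tv(y).
\end{gather*}
The term $J$ puts the fraction $\bar w(y)$ of a new observation near $y$. This fraction is appreciable only if $y$ has high leverage. The second term tilts $\mu$ so as to give the right means.

\medskip

\noindent Now fix $\alpha_0$ such that $V_n\subset L^1(\alpha_0)$ for all $n$. Let $c_n$ be the function $c$ built from $\alpha_n$, $r_n$ and a fixed basis of $V_n$ modulo $\alpha_0$-null functions, and set
\begin{equation}\label{rule}
\alpha_{n+1}(dz)=\bigl\{1-r_n+r_n\,c_n(X_{n+1},z)\bigr\}\,\alpha_n(dz).
\end{equation}
If $X_{n+1}$ falls in the null set where \eqref{rule} is undefined or violates \eqref{driven}, use $\alpha_{m+1}=(1-r_m)\alpha_m+r_m\delta_{X_{m+1}}$ for all $m\ge n$. Formula \eqref{rule} has the shape of the copula update of \cite{HMW}, except that $c_n$ may take negative values.

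\begin{theorem}\label{upper}
The rule \eqref{rule} is well defined and satisfies \eqref{driven}. The sequence $(X_n)$ is c.i.d., and each $\alpha_n$ is a.s. equivalent to $\alpha_0$. If $\sum_na_n<\infty$, there is a r.p.m. $\alpha\ll\alpha_0$ such that $\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow0$ and
$$E\bigl\{h^2(\alpha_n,\alpha)\mid\F_n\bigr\}\le144\,\bar a_n\qquad\text{a.s., for each }n\ge0.$$
\end{theorem}

\noindent For instance, with the standard weights and a fixed space of dimension $k$, one obtains $E\norm{\alpha_n-\alpha}\le12\sqrt{k/(n+1)}$. Hence the rate $n^{-1/2}$ is available for every finite list of integrable statistics.

\subsection{The threshold}

The next result applies to all rules at once.

\begin{theorem}\label{lower}
In the polynomial case, let $(\alpha_n)$ be any rule satisfying \eqref{driven}. Then $\alpha_n$ converges weakly a.s. to a r.p.m. $\alpha$. Moreover:
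\begin{itemize}
\item[(a)] If $\sum_na_n=\infty$, then $\alpha\perp\lambda$ a.s.
\item[(b)] If $\sum_na_n<\infty$, then
$$\liminf_n\ \frac{E\bigl\{h^2(\alpha_n,\alpha)\mid\F_n\bigr\}}{\bar a_n}>0$$
a.s. on the event $\bigl\{\alpha\ll\lambda,\ \norm{\alpha_n-\alpha}\to0\bigr\}$.
\end{itemize}
\end{theorem}

\noindent Combining this with Theorem \ref{upper}, applied with $\alpha_0=\lambda$, gives the answer to our first question.

\begin{corollary}\label{iff}
In the polynomial case, the following are equivalent:
\begin{itemize}
\item[(i)] $\sum_n\min(r_n,\,k_nr_n^2)<\infty$;
\item[(ii)] for some rule satisfying \eqref{driven}, the $\alpha_n$ a.s. have densities and converge in total variation;
\item[(iii)] for some rule satisfying \eqref{driven}, $P(\alpha\perp\lambda)<1$.
\end{itemize}
\end{corollary}

\noindent For the standard weights, (i) is equivalent to $\sum_nk_n/n^2<\infty$. In fact, each $n$ with $k_nr_n\ge1$ makes $\sum_{m=n}^{2n}a_m$ larger than an absolute constant, so that under (i) there are finitely many such $n$. As an example, let $k_n\asymp n/(\log n)^b$. A limit density is possible if $b>1$ and impossible if $b\le1$. If $k_n\asymp n^b$ with $0<b<1$, the optimal Hellinger rate is $\sqrt{k_n/n}$.

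\begin{remark}
The equivalence of (i) and (ii) also holds if $d_n\ge1$ is bounded. Then (i) means $\sum_nr_n^2<\infty$. Let $\sigma_n^2$ be the variance of the first coordinate under $\alpha_n$. The mean of this coordinate is a bounded martingale, so that $\sum_nr_n^2\sigma_n^2<\infty$ a.s. If $\sum_nr_n^2=\infty$, it follows that $\liminf_n\sigma_n^2=0$, which excludes (ii).
\end{remark}

\subsection{Maximum entropy predictive distributions}

The Gaussian law has maximum entropy given its first two moments. This suggests the following rule in the polynomial case. Let $\nu_n$ be as in Example \ref{polya}, with $\alpha_0=\lambda$, and define
\begin{equation}\label{me}
\alpha_n=e^{q_n}\lambda,\qquad q_n=\operatorname{argmax}\bigl\{\nu_n(q):q\in V_n,\ \lambda(e^q)=1\bigr\}.
\end{equation}
This is the density of maximum entropy among those which match $\nu_n$ on $V_n$; see \cite{CSI} and \cite{BS}. It depends on the data only through their sample moments.

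\begin{theorem}\label{maxent}
If $\sum_nk_n\log n/n^2<\infty$, the predictives \eqref{me} converge in total variation a.s. If $\sum_nk_n/n^2=\infty$, their weak limit is a.s. singular.
\end{theorem}

\begin{remark}
In the polynomial case, the P\'olya urn is the only c.i.d. rule which matches the sample means in the sense of Example \ref{exact}. Indeed, for such a rule, any polynomial $q$ and large $m$,
$$\alpha_n(q)=E\{\nu_m(q)\mid\F_n\}=\frac{(n+1)\,\nu_n(q)+(m-n)\,\alpha_n(q)}{m+1},$$
so that $\alpha_n=\nu_n$ a.s. Thus \eqref{me} is not a martingale, and the martingale \eqref{rule} does not match exactly. Condition \eqref{driven} covers both.
\end{remark}

\section{Parameter estimation via predictive resampling}\label{inference}

\noindent Take the polynomial case with $p=1$ and the standard weights. Suppose the observations $X_1,\ldots,X_s$ are i.i.d. with distribution function $F^*$, and let $\hat F_s$ be their empirical distribution function. Predictive resampling draws $X_{n+1}\sim\alpha_n$ for $n\ge s$. By \eqref{driven}, whatever the data, $\alpha_n$ has a weak limit $\alpha$ a.s. Let $F$ be its distribution function. The posterior is the conditional law of $F$ given $X(s)$.

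\medskip

\noindent Let $\mathbb B$ be a Brownian bridge. We call a rule {\em calibrated at} $F^*$ if
$$\sqrt s\,(F-\hat F_s)\ \text{ given }X(s)\quad\overset{dist}\longrightarrow\quad\mathbb B\circ F^*\qquad\text{as }s\to\infty.$$
Precisely, the bounded Lipschitz distance between the two laws on $\ell^\infty(S)$ must tend to $0$ in probability.

\begin{theorem}\label{bvm}
Suppose $F^*$ has a bounded density. Every rule satisfying \eqref{driven} is calibrated at $F^*$ if and only if $d_n/\sqrt n\to\infty$.
\end{theorem}

\noindent By Donsker's theorem, $\sqrt s\,(\hat F_s-F^*)$ has the same limit. Hence, for a calibrated rule, sup-norm credible bands centered at $\hat F_s$ have asymptotically exact coverage. By the functional delta method \cite[Section 3.9]{VW}, so do the equal-tailed credible intervals for any Hadamard differentiable parameter with positive asymptotic variance. This applies to skewness, to kurtosis, and to each quantile at which $F^*$ has a positive derivative.

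\medskip

\noindent In particular, let $d_n\asymp n^b$ with $1/2<b<1$ and $\alpha_0=\lambda$. Then both \eqref{rule} and \eqref{me} converge in total variation for almost every dataset, and both are calibrated at every bounded density. On an interval, they are rules of the kind asked for in \cite{GLPR}.

\section{Discussion}

\noindent Retaining $k_n$ moments with weight $r_n$ has a cost of order $\min(r_n,k_nr_n^2)$ per step, in squared Hellinger distance. These costs add up, and no choice of the remaining features of $\alpha_n$ can offset them. The two terms in the minimum parallel the two sufficient conditions, $\sum_nr_n<\infty$ and $\sum_nr_n^2<\infty$ with bounded copula densities, found in \cite{GLPR} for copula-based predictives.

\medskip

\noindent Some questions remain open. The threshold is exact for the class \eqref{driven}, but for the subclass of Example \ref{exact}, and for the maximum entropy rule in particular, our two conditions differ by a factor $\log n$. Next, Theorem \ref{lower} uses the compactness of $S$. On $\mathbb R^p$, high moments can be adjusted by a little mass far away, so an analogous result should involve the tails of $\alpha_n$. Finally, Theorem \ref{bvm} concerns all rules simultaneously. A specific rule may well be calibrated with fewer moments when $F^*$ is smooth.

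\medskip

\begin{center}\textbf{APPENDIX}\end{center}

\bigskip

\noindent We begin with two lemmas needed for Theorem \ref{upper}.

\begin{lemma}\label{kernel}
In the setting of Section \ref{newrule}, \eqref{lewis} has a unique maximizer. For $\mu$-almost all $y$ and $z$, the function $c(y,\cdot)$ is bounded, $1-r+r\,c(y,z)\ge1/4$, and
$$\int c(y,x)\,q(x)\,\mu(dx)=q(y)\quad(q\in V),\qquad\int c(x,z)\,\mu(dx)=1.$$
Moreover,
$$\iint\Bigl(\sqrt{1-r+r\,c}-1\Bigr)^2d\mu\,d\mu\le16\,\min(r,\,kr^2).$$
\end{lemma}

\begin{proof}
The function \eqref{lewis} is strictly concave. Since $A\mapsto\mu(\abs{AT})$ is a norm, it tends to $-\infty$ when $A$ tends to infinity or to a singular matrix. So the maximizer exists and is unique.

With $\abs{\det A}$ in place of $\det A$, the function depends only on $A^tA$. Hence $A$ is a maximizer among all invertible matrices. Replace $A$ by $(I+tR)A$ and differentiate at $t=0$, which is allowed as $\abs U$ is integrable. This gives $\operatorname{trace}R=\mu(w\,U^tRU)$ for every matrix $R$, that is,
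\begin{equation}\label{ortho}
\mu(w\,UU^t)=I.
\end{equation}
In particular, $\mu(w\abs U^2)=k$. Since $1\in V$, \eqref{ortho} also gives $U^t\mu(wU)=1$ a.e. Thus $U\ne0$ and $\bar w>0$ a.e., so that $J(y,\cdot)$ is defined and bounded for almost every $y$.

The function $J$ is symmetric, non-negative, and $\int J(y,z)\,\mu(dz)=\bar w(y)$. By \eqref{ortho},
$$\int c(y,z)\,U(z)\,\mu(dz)=\int J(y,z)\,U(z)\,\mu(dz)+v(y)=U(y),$$
which is the first identity. Since $\mu(v)=\mu(U)-\mu(\bar wU)=\mu(wU)$,
$$\int c(y,z)\,\mu(dy)=\bar w(z)+w(z)\,U(z)^t\mu(wU)=1.$$

Next, $v(y)=w(y)U(y)+\int J(y,z)\{U(y)-U(z)\}\,\mu(dz)$, so that
$$\abs v\le w\abs U+\tau^{-1/2}\,\bar w\le2\,\tau^{-1/2}.$$
Let $G(y,z)=w(z)\,U(z)^tv(y)$. Then $\abs G\le2/\tau=1/(4r)$, and consequently
$$1-r+rc\ge1-r+rG\ge1/4.$$
The inequality $\sqrt{1+x}-1\le x/2$ yields $\bar w\le\tau w\abs U^2/2$. Therefore,
$$\mu(\bar w)\le\min(1,\,4kr)\qquad\text{and}\qquad\mu(\abs v^2)\le\min\Bigl(3k,\,\frac1{2r}\Bigr).$$
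By \eqref{ortho} and $w\le1$, we have $\int G(y,z)^2\mu(dz)\le\abs{v(y)}^2$. Also, $\iint G\,d\mu\,d\mu=\mu(w)\ge0$. Hence
$$\iint(G-1)^2d\mu\,d\mu\le\mu(\abs v^2)+1\le\min(4k,\,1/r).$$
Finally, $\abs{\sqrt{1-r+rc}-1}\le r\abs{G-1}+\sqrt{rJ}$. So the double integral in the statement is at most
$$2r^2\min(4k,1/r)+2r\,\mu(\bar w)\le4\min(r,\,4kr^2).\qedhere$$
\end{proof}

\noindent The next lemma is a form of the approximate chain rule for Hellinger distance; compare \cite{JAY}. We include a short proof.

\begin{lemma}\label{chain}
If $(g_i)$ is a strictly positive martingale for a filtration $(\mathcal G_i)$ and $m>n$, then
$$E\bigl\{(\sqrt{g_m}-\sqrt{g_n})^2\mid\mathcal G_n\bigr\}\le9\sum_{i=n}^{m-1}E\bigl\{(\sqrt{g_{i+1}}-\sqrt{g_i})^2\mid\mathcal G_n\bigr\}.$$
\end{lemma}

\begin{proof}
For $i\ge n$, let $u_i=\sqrt{g_i+g_n}$ and $\psi_i=(u_i-u_n)^2$. Since $(u_i^2)$ is a martingale,
$$E(\psi_{i+1}-\psi_i\mid\mathcal G_i)=2u_n\,E(u_i-u_{i+1}\mid\mathcal G_i)=\frac{u_n}{u_i}\,E\bigl\{(u_{i+1}-u_i)^2\mid\mathcal G_i\bigr\}.$$
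Now $u_n/u_i\le\sqrt2$ and $\abs{u_{i+1}-u_i}\le\abs{\sqrt{g_{i+1}}-\sqrt{g_i}}$. Furthermore, $u_m+u_n\le(1+\sqrt2)(\sqrt{g_m}+\sqrt{g_n})$, which implies $(\sqrt{g_m}-\sqrt{g_n})^2\le(1+\sqrt2)^2\psi_m$. It remains to sum over $i$ and to note that $\sqrt2\,(1+\sqrt2)^2<9$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
By Lemma \ref{kernel} and induction, $\alpha_n$ a.s. has a density $f_n$ with respect to $\alpha_0$ which is bounded and bounded away from $0$. Hence $V_n\subset L^1(\alpha_n)$, the chosen basis is a basis in $L^1(\alpha_n)$, and the next step is defined. The maximizer of \eqref{lewis} is unique, so it depends measurably on the data.

The first identity of Lemma \ref{kernel} gives \eqref{driven}. The second shows that $(f_n)$ is a martingale under $P\otimes\alpha_0$ for the filtration $(\F_n\otimes\mathcal B)$. Thus $(X_n)$ is c.i.d., and $f_n$ converges a.e. to some $f$.

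The last part of Lemma \ref{kernel} says that $E\{h^2(\alpha_{i+1},\alpha_i)\mid\F_i\}\le16\,a_i$. By Lemma \ref{chain} and Fatou's lemma,
$$E\Bigl\{\int(\sqrt f-\sqrt{f_n})^2\,d\alpha_0\Bigm|\F_n\Bigr\}\le144\,\bar a_n.$$
If $\sum_na_n<\infty$, it follows that $\sqrt{f_n}\to\sqrt f$ in $L^2(P\otimes\alpha_0)$, so that $E\{\alpha_0(f)\}=1$. Since $\alpha_0(f)\le1$ by Fatou's lemma, $\alpha=f\,\alpha_0$ is a.s. a probability measure. Scheff\'e's lemma yields $\norm{\alpha_n-\alpha}\to0$ a.s.
\end{proof}

\medskip

\noindent From now on we are in the polynomial case. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^p$, with normalized Haar measure $dz$. Let $\kappa$ be the image of $dz$ under $z\mapsto(\cos z_1,\ldots,\cos z_p)$. It is a product of arcsine laws and is equivalent to $\lambda$. The idea for Theorem \ref{lower} is to observe $\alpha_n$ through a noisy channel whose kernel is a polynomial, so that the output depends on the retained moments only.

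\begin{lemma}\label{channel}
There are continuous functions $H_n:S\times\mathbb T\to[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] $H_n(\cdot,z)\in V_n$ and $\int H_n(x,z)\,dz=\int H_n(x,z)\,\kappa(dx)=1$.
\item[(b)] $H_n(x,\cdot)$ is the convolution of $H_{n+1}(x,\cdot)$ with a probability measure which does not depend on $x$.
\item[(c)] For each $\delta>0$ there is $\epsilon\in(0,1)$, depending only on $\delta$ and $p$, such that
$$\int H_n(x,z)\,1_{\{H_n(x,z)\le\epsilon k_n\}}\,dz\le\delta\qquad\text{for all }n\text{ and }x.$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_0,\xi_1,\ldots$ be independent random vectors in $(-\pi,\pi]^p$. The coordinates of $\xi_l$ are i.i.d., and their density with respect to $dt/2\pi$ is the Fej\'er kernel
$$2^{-l}\,\frac{\sin^2(2^{l-1}t)}{\sin^2(t/2)}\le\frac{\pi^2}{2^l\,t^2}.$$
This is a trigonometric polynomial of degree $2^l-1$. The bound gives $E\abs{\xi_l}_\infty^{1/2}\le C\,2^{-l/2}$, where $C$ denotes constants depending only on $p$. Hence $\eta_j=\sum_{l\ge j}\xi_l$ converges a.s., $E\abs{\eta_j}_\infty^{1/2}\le C\,2^{-j/2}$, and
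\begin{equation}\label{tail}
P\bigl(\abs{\eta_j}_\infty>t\,2^{-j}\bigr)\le C\,t^{-1/2}\qquad\text{for }t>0.
\end{equation}
The density $g_j$ of $\eta_j$ on $\mathbb T$ is a trigonometric polynomial of degree less than $2^j$ in each coordinate.

Given $n$, take $j$ such that $2^j\le d_n+1<2^{j+1}$. Let $\theta(x)=(\arccos x_1,\ldots,\arccos x_p)$ and
$$H_n(x,z)=2^{-p}\sum_{\sigma\in\{-1,1\}^p}g_j\bigl(z-\sigma\theta(x)\bigr),$$
where $\sigma$ acts coordinatewise. As a function of each $\theta_i$, this is an even trigonometric polynomial of degree at most $d_n$. So $H_n(\cdot,z)\in V_n$. If $x\sim\kappa$ and $\sigma$ is uniform, then $\sigma\theta(x)$ is uniform on $\mathbb T$, and (a) follows. Property (b) follows from $\eta_j=\xi_j+\eta_{j+1}$.

As to (c), the set of those $z$ within distance $t2^{-j}$ of one of the points $\sigma\theta(x)$ has measure at most $2^p(t2^{-j})^p\le(4t)^p/k_n$. By \eqref{tail}, the integral in (c) is at most $Ct^{-1/2}+\epsilon\,(4t)^p$. Choose first $t$ and then $\epsilon$.
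\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
For $q\in V_n$, the sequence $(\alpha_m(q):m\ge n)$ is a bounded martingale. Since $S$ is compact and the polynomials are dense in $C(S)$, the $\alpha_n$ converge weakly a.s. to a r.p.m. $\alpha$, and
\begin{equation}\label{cond}
E\{\alpha(q)\mid\F_n\}=\alpha_n(q)\qquad\text{for }q\in V_n.
\end{equation}

Fix $\delta\in(0,1)$ and $b\ge1$. Let $L=b/\delta$, let $\epsilon$ be as in Lemma \ref{channel}(c), and let $n$ be so large that $\epsilon k_n\ge2L$. In Steps 1 and 2 we argue conditionally on $X(n)$, and $E_n$ denotes the conditional expectation. Let $\gamma$ be a probability measure, possibly depending on $X(n)$, such that
\begin{equation}\label{gamma}
(\gamma-b\kappa)^+(S)\le\delta.
\end{equation}
Define $\rho=E_n\{\Aff(\alpha,\gamma)\}$. We shall prove that
\begin{equation}\label{key}
1-\rho\ge\frac{\epsilon}{96L}\,\bigl(\rho-3\sqrt\delta\bigr)^+\sum_{m=n}^{n'}a_m\qquad\text{for all }n'\ge n.
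\end{equation}

\medskip

\noindent\textbf{Step 1: a decreasing sequence of affinities.}

\medskip

\noindent For $m\ge n$, define two probability densities on $\mathbb T$ by
$$M_m(z)=\int H_m(x,z)\,\alpha_m(dx),\qquad N_m(z)=\int H_m(x,z)\,\gamma(dx),$$
and let $\rho_m=E_n\int\sqrt{M_mN_m}\,dz\le1$. By \eqref{cond}, Jensen's inequality and the Cauchy--Schwarz inequality,
$$\rho_m\ge E_n\int\sqrt{\alpha\bigl(H_m(\cdot,z)\bigr)\,\gamma\bigl(H_m(\cdot,z)\bigr)}\,dz\ge E_n\iint H_m(\cdot,z)\,\sqrt{d\alpha\,d\gamma}\,dz=\rho.$$
By \eqref{driven},
$$M_m'(z):=\int H_m(x,z)\,\alpha_{m+1}(dx)=(1-r_m)\,M_m(z)+r_m\,H_m(X_{m+1},z).$$
By Lemma \ref{channel}(b), $M_m'$ and $N_m$ are obtained from $M_{m+1}$ and $N_{m+1}$ by the same convolution. A convolution cannot decrease the affinity, so that $\rho_{m+1}\le E_n\int\sqrt{M_m'N_m}\,dz$.

If $M_m(z)>0$, let $Y(x)=H_m(x,z)/M_m(z)$ and
$$\Delta_m(z)=\int\Bigl(\sqrt{1-r_m+r_mY}-1\Bigr)^2d\alpha_m.$$
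Since $\alpha_m(Y)=1$, we have $E\{\sqrt{M_m'(z)}\mid\F_m\}=\sqrt{M_m(z)}\,\{1-\Delta_m(z)/2\}$. If $M_m(z)=0$, both sides vanish whatever value is assigned to $\Delta_m(z)$. Therefore,
\begin{equation}\label{drop}
\rho_m-\rho_{m+1}\ge\frac12\,E_n\int\sqrt{M_mN_m}\,\Delta_m\,dz.
\end{equation}

\medskip

\noindent\textbf{Step 2: each decrement is at least of order $a_m$.}

\medskip

\noindent Consider the random subsets of $\mathbb T$
$$B_1=\Bigl\{z:\int H_m(x,z)\,1_{\{H_m(x,z)\le\epsilon k_m\}}\,\alpha_m(dx)>\frac{M_m(z)}2\Bigr\},\qquad B_2=\{M_m>L\}.$$
By Lemma \ref{channel}(c), $\int_{B_1}M_m\,dz\le2\delta$. The set $B_2$ has measure at most $1/L$, so that \eqref{gamma} and Lemma \ref{channel}(a) give $\int_{B_2}N_m\,dz\le b/L+\delta=2\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bad}
\int_{B_1\cup B_2}\sqrt{M_mN_m}\,dz\le2\sqrt{2\delta}\le3\sqrt\delta.
\end{equation}

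Suppose $z\notin B_1\cup B_2$ and $M_m(z)>0$. With $K=\epsilon k_m/L\ge2$, we then have $\alpha_m(Y1_{\{Y\ge K\}})\ge1/2$. For $u\ge0$, one has $(\sqrt{1+u}-1)^2\ge\min(u,u^2)/6$. Apply this on the set $\{Y\ge K\}$ with $u=r_m(Y-1)\ge r_mY/2$. The integrand defining $\Delta_m(z)$ is there at least $Y\min(r_m,Kr_m^2)/24$. Hence
$$\Delta_m(z)\ge\frac{\min(r_m,\,Kr_m^2)}{48}\ge\frac{\epsilon}{48L}\,a_m.$$
Together with \eqref{drop}, \eqref{bad} and $\rho_m\ge\rho$, this yields
$$\rho_m-\rho_{m+1}\ge\frac\epsilon{96L}\,\bigl(\rho-3\sqrt\delta\bigr)^+a_m.$$
Summing over $m$, and using $\rho\le\rho_m\le1$, proves \eqref{key}.

\medskip

\noindent\textbf{Step 3: conclusion.}

\medskip

\noindent Suppose $\sum_na_n=\infty$, and take $\gamma=\kappa$ and $b=1$. Then \eqref{key} forces $\rho\le3\sqrt\delta$, so that $E\{\Aff(\alpha,\kappa)\}\le3\sqrt\delta$. Since $\delta$ is arbitrary, $\alpha\perp\kappa$ a.s. This proves (a).

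Suppose $\sum_na_n<\infty$, and take $\gamma=\alpha_n$ and $\delta=1/144$. On the event in (b), there is a random integer $b$ such that \eqref{gamma} holds for all large $n$. Apply \eqref{key} for each integer value of $b$. Distinguishing between $\rho\le1/2$ and $\rho>1/2$, one obtains
$$E\bigl\{h^2(\alpha_n,\alpha)\mid\F_n\bigr\}=2(1-\rho)\ge\min\Bigl(1,\ \frac{\epsilon\,\bar a_n}{192L}\Bigr)$$
for all large $n$. Since $\bar a_n\to0$, this proves (b).
\end{proof}

\medskip

\noindent The next proof combines the Pythagorean identity for relative entropy \cite{CSI} with a standard covering bound for the maximized likelihood.

\begin{proof}[\textbf{Proof of Theorem \ref{maxent}}]
Let $\mathcal K_n=\{q\in V_n:\lambda(e^q)=1,\ \nu_n(q)\ge0\}$, which contains $0$. Take $q\in\mathcal K_n$, and let $q^*=\max q\ge0$ and $R=\max\abs q$. By Markov's inequality for polynomials, the partial derivatives of $q$ are bounded by $d_n^2R$. Hence $q\ge q^*-1$ on a set of $\lambda$-measure at least $(2+2pd_n^2R)^{-p}$, and $\abs q\ge R/2$ on a set of $\lambda$-measure at least $(4pd_n^2)^{-p}$. It follows that
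$$q^*\le1+p\log(2+2pd_n^2R)\qquad\text{and}\qquad R\le2\,(4pd_n^2)^p\,\lambda(\abs q).$$
Moreover, $\lambda(q^*-q)\le(n+1)\,\nu_n(q^*-q)\le(n+1)\,q^*$, so that $\lambda(\abs q)\le(n+2)\,q^*$. These three inequalities imply $R\le C\,(n+2)^2k_n^4$, with $C$ depending only on $p$.

Thus $\mathcal K_n$ is compact and $q_n$ exists. It maximizes $\nu_n(q)-\log\lambda(e^q)$ over $V_n$, so it is unique and $\alpha_n=\nu_n$ on $V_n$. In particular, \eqref{driven} holds with the standard weights. Let $\alpha$ be the weak limit. The second assertion follows from Theorem \ref{lower}.

Suppose now $\sum_nk_n\log n/n^2<\infty$. Since $k_n$ increases, $k_n\log n/n\to0$. For $n\ge1$, by comparing volumes, $\mathcal K_n$ contains a $(1/n)$-net for the sup norm whose log-cardinality is $O(k_n\log(n+2))$. Each $q$ in the net satisfies
$$E\exp\Bigl\{\sum_{i=1}^n\bigl(q(X_i)-q_{i-1}(X_i)\bigr)\Bigr\}=1.$$
Bounding the maximum over the net by the sum, and using Jensen's inequality,
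$$E\sum_{i=1}^n\bigl\{q_n(X_i)-q_{i-1}(X_i)\bigr\}\le b_n:=C'k_n\log(n+2)$$
for some constant $C'$.

Let $I_n=\alpha_n(q_n)=\nu_n(q_n)\ge0$ be the relative entropy of $\alpha_n$ with respect to $\lambda$. Since $\lambda(q_n)\le0$, we have $(n+1)I_n\le\sum_{i=1}^nq_n(X_i)$. Writing $t_n=(n+1)^{-1}\sum_{i<n}E(I_i)$, we obtain
$$E(I_n)\le t_n+\frac{b_n}{n+1}\qquad\text{and}\qquad t_{n+1}-t_n=\frac{E(I_n)-t_n}{n+2}\le\frac{b_n}{(n+1)^2}.$$
Hence $\sup_nE(I_n)<\infty$.

Denote relative entropy by $D$. For $m\ge n$, \eqref{driven} gives $E\{\alpha_m(q_n)\mid\F_n\}=I_n$, so that
$$E\{D(\alpha_m\,\|\,\alpha_n)\mid\F_n\}=E(I_m\mid\F_n)-I_n.$$
Thus $(I_n)$ is a submartingale bounded in $L^1$. The sequence $Z_n=\lim_mE(I_m\mid\F_n)-I_n$ is a non-negative supermartingale with $E(Z_n)\to0$, and so $Z_n\to0$ a.s. By weak lower semicontinuity of $D$ and Fatou's lemma,
$$E\{D(\alpha\,\|\,\alpha_n)\mid\F_n\}\le Z_n.$$
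In particular, $\alpha\ll\lambda$ a.s. Let $\tilde\alpha_n=E(\alpha\mid\F_n)$. Martingale convergence of the densities and Scheff\'e's lemma give $\norm{\tilde\alpha_n-\alpha}\to0$ a.s. Finally, by Pinsker's inequality,
$$\norm{\tilde\alpha_n-\alpha_n}\le E\bigl\{\norm{\alpha-\alpha_n}\mid\F_n\bigr\}\le\sqrt{Z_n/2}\overset{a.s.}\longrightarrow0.\qedhere$$
\end{proof}

\medskip

\noindent For Theorem \ref{bvm} we need a known fact on one-sided approximation. Here $p=1$.

\begin{lemma}\label{selberg}
There is a constant $C_0\ge1$ such that, for all $x\in S$ and $d\ge1$, there are polynomials $q_x^-$ and $q_x^+$ of degree at most $d$, with sup norm and total variation on $S$ at most $C_0$, satisfying
$$q_x^-\le1_{[-1,x]}\le q_x^+\qquad\text{and}\qquad\kappa(q_x^+-q_x^-)\le2/d.$$
\end{lemma}

\begin{proof}
Let $g$ be the indicator of the arc $\{\theta:\cos\theta\le x\}$. Selberg's polynomials \cite[Chapter 1]{MON} are trigonometric polynomials $t^-\le g\le t^+$ of degree at most $d$ with $\int(t^+-t^-)\,dz=2/(d+1)$. Their even parts have the same properties, and define $q_x^\pm(\cos\theta)$. The convolution $t$ of $g$ with a Jackson kernel of degree at most $d$ has total variation at most $2$, and $\int\abs{t-g}\,dz=O(1/d)$. By Bernstein's inequality in $L^1$, the total variation of $t^\pm-t$ is $O(d\int\abs{t^\pm-t}\,dz)=O(1)$. This bounds the total variation of $t^\pm$, and hence its sup norm.
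\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bvm}}]
In Steps 1 and 2 we assume $d_n/\sqrt n\to\infty$.

\medskip

\noindent\textbf{Step 1: the observed data.}

\medskip

\noindent In this step all the $X_i$ are i.i.d. with distribution function $F^*$. Define the signed measure $D_n=(n+1)\,\alpha_n-\sum_{i=1}^n\delta_{X_i}$ and $D_n^*=\sup_x\abs{D_n([-1,x])}$. Let $m=\lfloor n/(16C_0^2)\rfloor$, and take $q_x^\pm$ of degree at most $d_m$. By \eqref{driven}, $D_n(q_x^\pm)=D_m(q_x^\pm)$. Integration by parts gives $\abs{D_m(q_x^\pm)}\le2C_0D_m^*$. Since $q_x^-\le1_{[-1,x]}\le q_x^+$ and $\alpha_n$ is a positive measure,
$$D_n^*\le2C_0D_m^*+\sup_x\sum_{i=1}^n(q_x^+-q_x^-)(X_i).$$

The functions $q_x^+-q_x^-$ have uniformly bounded sup norm and variation, so they belong to a fixed bounded Donsker class. As $F^*$ has a bounded density, their first and second moments under $F^*$ are $O(1/d_m)$. By asymptotic equicontinuity in mean \cite[Section 2.3]{VW},
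\begin{equation}\label{gap}
E\sup_x\sum_{i=1}^n(q_x^+-q_x^-)(X_i)=O(n/d_m)+o(\sqrt n)=o(\sqrt n),
\end{equation}
with outer expectation if needed. Hence $e_n=E(D_n^*)/\sqrt n$ satisfies $e_n\le e_m/2+o(1)$. It follows that $(e_n)$ is bounded, and then that $e_n\to0$.

From now on $q_x^\pm$ are the polynomials of Lemma \ref{selberg} for $d=d_s$, and \eqref{gap} holds for them with $n=s$. Since $(s+1)\,\alpha_s(q)=D_s(q)+\sum_{i\le s}q(X_i)$,
\begin{equation}\label{data1}
\sup_x\,\abs{\alpha_s(q_x^\pm)-\hat F_s(x)}=o_P(s^{-1/2}).
\end{equation}
Choose $-1=x_0<\ldots<x_s=1$ such that $F^*(x_l)=l/s$. By Donsker's theorem,
\begin{equation}\label{data2}
\sup_x\abs{\hat F_s(x)-F^*(x)}=o_P(s^{-1/4}),\qquad\max_l\bigl\{\hat F_s(x_l)-\hat F_s(x_{l-1})\bigr\}=o_P(s^{-1/2}).
\end{equation}

\medskip

\noindent\textbf{Step 2: the resampled data.}

\medskip

\noindent We condition on $X(s)$. It suffices to consider sequences of datasets along which \eqref{data1} and \eqref{data2} hold with $o$ in place of $o_P$. Let $F_n$ be the distribution function of $\alpha_n$. For $n\ge s$, we can take $X_{n+1}=F_n^{-1}(\zeta_{n+1})$, where the $\zeta_i$ are i.i.d. uniform on $(0,1)$. Define
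$$W_s(u)=\sum_{n\ge s}r_n\bigl(1_{\{\zeta_{n+1}\le u\}}-u\bigr),\qquad u\in[0,1].$$
By symmetrization and Doob's inequality, any block of this series has expected sup norm $O\bigl((\sum r_n^2)^{1/2}\bigr)$, the sum being over the block. So the terms with $n>s^2$ contribute $O_P(1/s)$. The remaining weights satisfy $s\sum_{n=s}^{s^2}r_n^2\to1$ and $\sqrt s\,r_s\to0$. The limit theorem for weighted uniform empirical processes \cite[Section 3.3]{SW} then gives $\sqrt s\,W_s\overset{dist}\longrightarrow\mathbb B$ in $\ell^\infty[0,1]$.

Let $q$ be one of the $2(s+1)$ polynomials $q_{x_l}^\pm$. By \eqref{driven},
$$\alpha(q)-\alpha_s(q)=\sum_{n\ge s}r_n\bigl\{q(X_{n+1})-\alpha_n(q)\bigr\}.$$
Let $\sigma$ be the first $n\ge s$ such that $\abs{\alpha_n(q)-\alpha_s(q)}>s^{-1/4}$ for one of these polynomials. By the maximal form of Azuma's inequality,
$$P(\sigma<\infty)\le4(s+1)\exp\bigl(-\sqrt s/(8C_0^2)\bigr)\longrightarrow0.$$
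For large $s$ and $s\le n<\sigma$, both $\alpha_n(q_{x_l}^-)$ and $\alpha_n(q_{x_l}^+)$ are within $3s^{-1/4}$ of $l/s$. So is $F_n(x_l)$, which lies between them. Therefore, for $q=q_{x_l}^\pm$,
$$E\Bigl\{\bigl|q(X_{n+1})-1_{\{\zeta_{n+1}\le l/s\}}\bigr|\Bigm|\zeta_{s+1},\ldots,\zeta_n\Bigr\}\le\alpha_n(q_{x_l}^+-q_{x_l}^-)+\abs{F_n(x_l)-l/s}\le9s^{-1/4}.$$

Thus $\alpha(q)-\alpha_s(q)-W_s(l/s)$ is the limit of a martingale which, stopped at $\sigma$, has increments $O(1/s)$ and predictable variation $O(s^{-5/4})$. By Freedman's inequality \cite{FRE}, the stopped martingale exceeds $s^{-9/16}$ in absolute value with probability at most $2\exp(-c\,s^{1/8})$, for some constant $c>0$. Take a union bound over the polynomials, and use \eqref{data1} together with $\alpha(q_x^-)\le F(x)\le\alpha(q_x^+)$. This yields
$$\max_l\,\abs{F(x_l)-\hat F_s(x_l)-W_s(l/s)}=o_P(s^{-1/2}).$$
The monotonicity of $F$ and $\hat F_s$, the second part of \eqref{data2}, and the asymptotic equicontinuity of $\sqrt s\,W_s$ extend this to
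$$\sup_x\,\abs{F(x)-\hat F_s(x)-W_s(F^*(x))}=o_P(s^{-1/2}).$$
Hence the rule is calibrated at $F^*$.

\medskip

\noindent\textbf{Step 3: necessity.}

\medskip

\noindent Suppose $\liminf_nd_n/\sqrt n<\infty$, and let $\alpha_0=\delta_0$. By Carath\'eodory's theorem, the finitely supported measure $(1-r_n)\alpha_n+r_n\delta_{X_{n+1}}$ has the same first $d_n$ moments as a probability measure carried by at most $d_n+1$ of its atoms. Let $\alpha_{n+1}$ be such a measure, chosen measurably. This rule satisfies \eqref{driven}.

Resampling creates no new atoms, so that $\alpha$ is carried by at most $d_s+1$ points. Hence $F$ has a jump of size at least $1/(d_s+1)$, while the jumps of $\hat F_s$ a.s. equal $1/s$. Along a subsequence, the largest jump of $\sqrt s\,(F-\hat F_s)$ is therefore bounded away from $0$. Since $\mathbb B\circ F^*$ is continuous, the rule is not calibrated at $F^*$.
\end{proof}

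\end{document}
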